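# Optimal oracle complexity of Moreau–Yosida stationarity for convex functions and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many algorithms for large-scale nonsmooth convex problems stop when the gradient of the Moreau–Yosida regularization is small. We determine, up to absolute constants, how many subgradients are needed to meet this test when the dimension is unrestricted. Let the objective be convex and $G$-Lipschitz, with a minimizer within distance $R$ of the initial point. Let $\chi$ be the regularization parameter and $\epsilon$ the tolerance. If $G/\epsilon$ and $R/(\chi\epsilon)$ exceed an absolute constant, the complexity is $\Theta\big(G^2\epsilon^{-2}\ln^2(R/(\chi\epsilon))\big)$. The upper bound is attained by a deterministic method that stores a few vectors, and the lower bound holds for randomized methods. As an application, we consider convex functions with $H$-Lipschitz gradient, observed through unbiased gradient estimates of variance at most $\sigma^2$. If $HR/\epsilon$ exceeds an absolute constant, the complexity of making the expected gradient norm at most $\epsilon$ is $\Theta\big(\sqrt{HR/\epsilon}+\sigma^2\epsilon^{-2}\ln^2(HR/\epsilon)\big)$. This closes the gap between the first and third powers of the logarithm left by Foster et al.

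**Keywords** Moreau–Yosida regularization · Nonsmooth · Oracle complexity · Lower bound · Stochastic gradient

**Mathematics Subject Classification** 90C25 · 90C60 · 90C15

## 1 Introduction

We study the problem

$$\min\{q(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $q:\mathbb R^n\to\mathbb R$ is convex, need not be differentiable, and has a minimizer within distance $R$ of the initial point $x_0$. For $\chi>0$, its Moreau–Yosida regularization is

$$F_\chi(x)=\min_{r\in\mathbb R^n}\Big\{q(r)+\frac1{2\chi}\|r-x\|^2\Big\}.\tag{2}$$

Write $\ell_\chi(x)$ for the minimizer in (2). The function $F_\chi$ is convex and has the same minimizers as $q$. Its gradient is $(1/\chi)$-Lipschitz and satisfies

$$h_\chi(x):=\nabla F_\chi(x)=\frac{x-\ell_\chi(x)}\chi\in\partial q(\ell_\chi(x)).$$

When $q$ has no Lipschitz continuous gradient, the natural stopping test is therefore

$$\|h_\chi(x)\|\le\epsilon.\tag{3}$$

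Fukushima and Qi [1] solve (1) by applying a Newton-type method to approximations of $F_\chi$. Conjugate gradient methods for large-scale problems have been built in the same way [2–4]. In particular, Liu and Feng [3] use a three-term direction with sufficient descent and trust region properties, and stop with an approximate form of (3). Their analysis takes approximate solutions of (2) as given. However, (2) is itself a nonsmooth problem, so the number of outer iterations does not measure the work done. We ask how many evaluations of $q$ and its subgradients are needed in total to reach (3), whatever method is used.

Davis and Drusvyatskiy [5] adapted the recursive regularization of Allen-Zhu [6] and reached (3) with $O(\epsilon^{-2})$ subgradients, up to a polylogarithmic factor. Foster et al. [7] studied the corresponding problem for an $H$-Lipschitz gradient observed with variance $\sigma^2$. They proved that its complexity lies between

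$$\Omega\Big(\sqrt{\frac{HR}\epsilon}+\frac{\sigma^2}{\epsilon^2}\ln\frac{HR}\epsilon\Big)\quad\text{and}\quad O\Big(\sqrt{\frac{HR}\epsilon}\ln\frac{HR}\epsilon+\frac{\sigma^2}{\epsilon^2}\ln^3\frac{HR}\epsilon\Big).\tag{4}$$

With exact Lipschitz gradients, all logarithms can be removed; see for example [8]. For nonconvex Lipschitz functions, the complexity of Goldstein stationarity was recently determined in [9]. To our knowledge, the correct power of the logarithm was not known for (3) or for (4).

In this paper, the *complexity* is the least number of oracle calls with which, in every dimension, some algorithm makes the expected norm of the relevant gradient at most $\epsilon$ on every admissible problem. Algorithms may be randomized and may know the problem parameters. We prove the following.

- For $G$-Lipschitz convex functions, with $G/\epsilon$ and $R/(\chi\epsilon)$ above an absolute constant, the complexity of (3) is
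$$\Theta\Big(\frac{G^2}{\epsilon^2}\ln^2\frac R{\chi\epsilon}\Big).$$
The order is the same for deterministic and randomized algorithms, and for exact subgradients and unbiased estimates with second moment at most $G^2$.
- For the smooth stochastic problem, with $HR/\epsilon$ above an absolute constant, the complexity is
$$\Theta\Big(\sqrt{\frac{HR}\epsilon}+\frac{\sigma^2}{\epsilon^2}\ln^2\frac{HR}\epsilon\Big).$$
Thus both bounds in (4) are improved.
- Both upper bounds are attained by solving (2) inexactly while halving the regularization parameter. Both lower bounds come from one new family of convex functions.

Section 2 gives the algorithm for smooth problems, and Sect. 3 adapts it to nonsmooth problems. Section 4, the main part of the paper, constructs the worst-case problems and proves the lower bounds. Section 5 discusses the limits of the results. Throughout, $\|\cdot\|$ is the Euclidean norm.

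## 2 Unconstrained optimization

We first take $q=f$ smooth and seek a point at which $\|\nabla f\|$ is small.

**Assumption 1** The function $f$ is convex, has an $H$-Lipschitz gradient, and has a minimizer within distance $R$ of $x_0$. At a query $x$, the oracle returns a vector $g$ such that, conditionally on the past, $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

Recursive regularization [5–7] solves a logarithmic number $m$ of subproblems, whose errors are added in norm. Each subproblem then needs accuracy $\epsilon/m$, and the total cost is proportional to $m^3$. We use the inexact proximal point method [10] instead. In the exact method the residual norms do not increase [11]. We show that, with errors, the *squared* residual norm increases additively. Accuracy $\epsilon/\sqrt m$ is then enough.

The subproblems are solved by the AC-SA method of Ghadimi and Lan [12]. We use the following form of their result, also stated in [7]. Let $\psi$ be $\mu$-strongly convex, with $M$-Lipschitz gradient and minimizer $y$. Started at $x$ and given $J$ unbiased gradient estimates of variance at most $\sigma^2$, AC-SA returns $x^+$ with

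$$\mathbb E\psi(x^+)-\psi(y)\le A\Big(\frac{M\|x-y\|^2}{J^2}+\frac{\sigma^2}{\mu J}\Big),\tag{5}$$

where $A$ is an absolute constant.

**Algorithm 1** (smooth problem)

*Step 0.* Set $m=\lceil\log_2(4HR/\epsilon)\rceil$, $\chi_k=2^{m-k}/H$ for $0\le k\le m$, and $k=0$.

*Step 1.* Set $J_k=\big\lceil(k+2)\sqrt{8AH\chi_k}+64Am\sigma^2/\epsilon^2\big\rceil$.

*Step 2.* Starting at $x_k$, apply $J_k$ steps of AC-SA to $f(r)+\|r-x_k\|^2/(2\chi_k)$. Call the result $x_{k+1}$.

*Step 3.* Increase $k$ by one. If $k=m$, return $x_m$; otherwise go to Step 1.

**Lemma 1** *Let $q:\mathbb R^n\to\mathbb R$ be convex, and suppose that*

$$q(x^+)+\frac1{2\chi}\|x^+-x\|^2\le F_\chi(x)+\delta.$$

*Then, for every $\chi'>0$,*

$$\|h_{\chi'}(x^+)\|^2\le\|h_\chi(x)\|^2+\frac{2\delta}{\chi'}.\tag{6}$$

*Proof* Put $y=\ell_\chi(x)$, $p=h_\chi(x)$ and $l(r)=q(y)+p^T(r-y)$. Then $l\le q$. Expanding $\|x^+-x\|^2$ about $y$ turns the hypothesis into

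$$q(x^+)-l(x^+)+\frac1{2\chi}\|x^+-y\|^2\le\delta.$$

Consequently,

$$F_{\chi'}(x^+)\ge\min_r\Big\{l(r)+\frac{\|r-x^+\|^2}{2\chi'}\Big\}=l(x^+)-\frac{\chi'}2\|p\|^2\ge q(x^+)-\delta-\frac{\chi'}2\|p\|^2.$$

Strong convexity of the problem defining $F_{\chi'}(x^+)$ gives

$$q(x^+)\ge F_{\chi'}(x^+)+\frac{\chi'}2\|h_{\chi'}(x^+)\|^2.$$

Adding these inequalities proves (6). □

Comparing $\ell_\chi(x_0)$ with a nearest minimizer of $q$ in (2) shows that $\|x_0-\ell_\chi(x_0)\|\le R$. Hence

$$\|h_\chi(x_0)\|\le R/\chi.\tag{7}$$

**Theorem 1** *Let Assumption 1 hold and let $\epsilon\le HR/2$. Algorithm 1 returns $x_m$ with $\mathbb E\|\nabla f(x_m)\|^2\le\epsilon^2$, and its number of oracle calls is*

$$O\Big(\sqrt{\frac{HR}\epsilon}+\frac{\sigma^2}{\epsilon^2}\ln^2\frac{HR}\epsilon\Big).$$

*Proof* Let $\nu_k=\mathbb E\|h_{\chi_k}(x_k)\|^2$. By (7), $\nu_0\le\epsilon^2/16$. The $k$th subproblem is $(1/\chi_k)$-strongly convex and has a $2H$-Lipschitz gradient. Its minimizer is at distance $\chi_k\|h_{\chi_k}(x_k)\|$ from $x_k$.

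Apply Lemma 1 with $\chi'=\chi_k/2$ and with $\delta$ equal to the actual error. Taking expectations and using (5), we obtain

$$\nu_{k+1}\le\Big(1+\frac{8AH\chi_k}{J_k^2}\Big)\nu_k+\frac{4A\sigma^2}{J_k}\le\Big(1+\frac1{(k+2)^2}\Big)\nu_k+\frac{\epsilon^2}{16m}.$$

Since $\prod_{j\ge2}(1+j^{-2})\le\prod_{j\ge2}j^2/(j^2-1)=2$, it follows that $\nu_m\le\epsilon^2/4$. Moreover,

$$\|\nabla f(x)\|\le\|\nabla f(\ell_{1/H}(x))\|+H\|x-\ell_{1/H}(x)\|=2\|h_{1/H}(x)\|,$$

which gives the accuracy claim. Finally,

$$\sum_{k<m}J_k\le m+\sqrt{8A\,2^m}\sum_{k\ge0}(k+2)2^{-k/2}+\frac{64Am^2\sigma^2}{\epsilon^2},$$

and $2^m\le8HR/\epsilon$. □

## 3 Nonsmooth problem

We return to (1) and the test (3).

**Assumption 2** The function $q$ is convex and $G$-Lipschitz, and has a minimizer within distance $R$ of $x_0$. At a query $x$, the oracle returns $g$ such that, conditionally on the past, $\mathbb Eg\in\partial q(x)$ and $\mathbb E\|g\|^2\le G^2$.

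Exact subgradients are a special case. Lemma 1 needs no smoothness, so only the inner method changes. We use the weighted subgradient method of [13], written as a two-term recurrence for a direction.

**Algorithm 2** (nonsmooth problem)

*Step 0.* Set $m=\lceil\log_2(2R/(\chi\epsilon))\rceil$, $J=\lceil64mG^2/\epsilon^2\rceil$, $\chi_k=2^{m-k}\chi$ for $0\le k\le m$, and $k=0$.

*Step 1.* Set $r_1=x_k$ and $d_0=0$. For $j=1,\dots,J$, obtain $g_j$ at $r_j$ and compute

$$d_j=-\frac2{j+1}g_j+\frac{j-1}{j+1}d_{j-1},\qquad r_{j+1}=x_k+\chi_kd_j.$$

*Step 2.* Set $x_{k+1}=\frac2{J(J+1)}\sum_{j=1}^Jj\,r_j$.

*Step 3.* Increase $k$ by one. If $k=m$, return $x_m$; otherwise go to Step 1.

**Theorem 2** *Let Assumption 2 hold and let $\epsilon\le\min\{G,R/\chi\}$. Algorithm 2 uses at most $65m^2G^2/\epsilon^2$ oracle calls and returns $x_m$ with $\mathbb E\|h_\chi(x_m)\|^2\le\epsilon^2$. With exact subgradients, $\|h_\chi(x_m)\|\le\epsilon$.*

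*Proof* Fix $k$ and condition on $x_k$. Let $y$ minimize $\psi(r)=q(r)+\|r-x_k\|^2/(2\chi_k)$, and put $D_j=\mathbb E\|r_j-y\|^2$ and $\alpha_j=2/(j+1)$. Step 1 can be written as

$$r_{j+1}=r_j-\chi_k\alpha_j(g_j+d_{j-1}),$$

where $g_j+d_{j-1}$ is an unbiased estimate of a subgradient of $\psi$ at $r_j$. Each $-d_j$ with $j\ge1$ is a convex combination of $g_1,\dots,g_j$. Thus $\mathbb E\|g_j+d_{j-1}\|^2\le4G^2$. By strong convexity,

$$D_{j+1}\le(1-\alpha_j)D_j-2\chi_k\alpha_j\mathbb E[\psi(r_j)-\psi(y)]+4\chi_k^2\alpha_j^2G^2.$$

Rearranging and multiplying by $j$ gives

$$j\,\mathbb E[\psi(r_j)-\psi(y)]\le\frac{j(j-1)D_j-j(j+1)D_{j+1}}{4\chi_k}+4\chi_kG^2.$$

Summing over $j$ and using convexity yields $\mathbb E\psi(x_{k+1})-\psi(y)\le8\chi_kG^2/(J+1)$. Lemma 1 and (7) now give

$$\mathbb E\|h_\chi(x_m)\|^2\le\frac{\epsilon^2}4+\frac{32mG^2}{J+1}\le\epsilon^2.$$

The number of calls is $mJ\le65m^2G^2/\epsilon^2$. With exact subgradients, every inequality holds without expectations. □

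## 4 Worst-case problems

We now prove that the squared logarithm is necessary. The classical hard function of Nemirovski and Yudin [14] has the form $\max_{t\le T}(z_t-\eta t)$. Each query reveals one coordinate. Its subgradients have coordinate sum one, and hence norm at least $T^{-1/2}$. For a tolerance $1/K$, this justifies only about $K^2$ queries.

In our function, the $t$th piece may also carry a nonnegative slope in the earlier coordinates. We choose the offsets so that later pieces stay hidden, while any average of pieces with a short slope is strictly exceeded by a later piece. The main estimate is that, for $T=K^2L^2$, this excess is at least $\exp(-O(L))$. The constants are not optimized.

### 4.1 The offsets

Fix an even integer $K\ge64$ and an integer $L\ge1$. Set

$$N=K^2L,\qquad T=K^2L^2,\qquad c=2^{-8},\qquad\Delta=\exp(-78L),\qquad\eta=\Delta/T.$$

Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$. The vectors $w_{<t}$, $w_{\ge t}$, $w_{>t}$ and $w_B$ are obtained from $w$ by setting all other coordinates to zero. In this section we write inner products as $\langle\cdot,\cdot\rangle$ and transposes with $\top$. Define

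$$a_s(w)=\frac sN+4\sum_{j\le s}w_j,\qquad0\le s\le T.$$

For $w\ge0$, this sequence increases by at least $1/N$ at each step.

A *schedule* of length $t\le T$ is a nondecreasing sequence $\kappa=(\kappa_1,\dots,\kappa_t)$ of positive integers. We call $\kappa_s$ the *label* of the index $s$. Let $n_i$ be the number of indices with label $i$, and define

$$\rho_1=1,\qquad\rho_{i+1}=c\,\rho_i\min\{1,n_i/N\},\qquad\Phi_\kappa(w)=\frac1N\sum_{s=1}^t\rho_{\kappa_s}\big(\kappa_s-a_s(w)\big).\tag{8}$$

The function $\Phi_\kappa$ is affine. We call $\rho_{\kappa_s}(\kappa_s-a_s(w))$ the *term* of $s$. Two operations on schedules will be used.

- *Truncation* deletes a final segment. The remaining terms do not change, because $\rho_{\kappa_s}$ depends only on $\kappa_1,\dots,\kappa_s$.
- *Capping at $j\ge1$* replaces each label by $\min\{\kappa_s,j\}$. Terms with $\kappa_s\le j$ do not change, and every other term becomes $\rho_j(j-a_s(w))$.

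If a label is skipped, all later terms vanish. Thus only finitely many different functions $\Phi_\kappa$ occur. Also, any schedule can be extended to length $T$ without changing $\Phi_\kappa$, by skipping a label. Set

$$\varphi_t(w)=\max\{\Phi_\kappa(w)\mid\kappa\text{ has length at most }t\}.$$

The empty schedule is allowed. The function $\varphi_t$ is continuous and depends only on $w_1,\dots,w_t$, and

$$0=\varphi_0\le\varphi_1\le\dots\le\varphi_T.\tag{9}$$

**Lemma 2** *Let $w\ge0$, let $\kappa$ be a schedule, and write $a_s=a_s(w)$.*

*(i) If $j\ge0$ is an integer, $\tau\ge1$ and $a_\tau\ge j-1$, then*

$$\sum_{s\ge\tau,\ \kappa_s>j}\rho_{\kappa_s}(\kappa_s-a_s)\le8N\rho_{j+1}.$$

*In particular, $\Phi_\kappa(w)\le8$.*

*(ii) If $j\ge1$ is an integer, $\kappa_s>j$ and $a_s\le j-1/4$, then capping at $j$ increases the term of $s$ by at least $\rho_j/8$.*

*Proof* (i) Write $\kappa_s=j+1+k$ with $k\ge0$, and put $y=(s-\tau)/N$. Then $\rho_{\kappa_s}\le c^k\rho_{j+1}$ and

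$$\kappa_s-a_s\le k+2-y\le2^{k+2-y}.$$

The term of $s$ is therefore at most $4\rho_{j+1}2^{-y}$. The claim follows from $\sum_{i\ge0}2^{-i/N}\le2N$. Taking $j=0$ and $\tau=1$ gives $\Phi_\kappa(w)\le8$.

(ii) Put $d=j-a_s\ge1/4$ and $k=\kappa_s-j\ge1$. The new term is $\rho_jd$. The old term is at most

$$c^k\rho_j(d+k)\le c^k(1+4k)\rho_jd\le\rho_jd/2.$$

The increase is thus at least $\rho_jd/2\ge\rho_j/8$. □

The next lemma treats a slope whose last nonzero coordinate equals one. The sequence $a_s$ jumps over several labels at that coordinate, and every schedule pays for one of them.

**Lemma 3** *Let $1\le t\le T$, and let $p\ge0$ satisfy $p_{\ge t}=0$. Put $g=p+e_t$ and $i=\lfloor a_t(g)\rfloor-1$. Then every schedule $\kappa$, with weights (8), satisfies*

$$\varphi_{t-1}(p)\ge\Phi_\kappa(g)+\rho_{i+1}.$$

*Proof* We have $i\ge3$, and

$$a_s(p)=a_s(g)\le i-2\quad(s<t),\qquad a_s(g)\ge i+1\quad(s\ge t).$$

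Obtain $\kappa'$ by capping $\kappa$ at $i-1$ and then deleting all indices $s\ge t$. We estimate $N(\Phi_{\kappa'}(p)-\Phi_\kappa(g))$ index by index.

- If $s<t$ and $\kappa_s<i$, the contribution is zero.
- If $s<t$ and $\kappa_s\ge i$, it is at least $\rho_{i-1}/8\ge\rho_i$, by Lemma 2(ii).
- If $s\ge t$ and $\kappa_s\le i$, it is $\rho_{\kappa_s}(a_s(g)-\kappa_s)\ge\rho_i$.
- The indices with $s\ge t$ and $\kappa_s>i$ together contribute at least $-8N\rho_{i+1}$, by Lemma 2(i).

Each of the $n_i$ indices with label $i$ contributes at least $\rho_i$. Hence

$$\varphi_{t-1}(p)-\Phi_\kappa(g)\ge\frac{n_i\rho_i}N-8\rho_{i+1}\ge(256-8)\rho_{i+1}\ge\rho_{i+1}.\qquad\square$$

For a short vector, the sequence $a_s$ has no large jumps. We show that the weights of an optimal schedule then cannot decay too quickly.

**Lemma 4** *Let $w\ge0$ and $\|w\|\le1/K$. Let $\kappa$ be a schedule of length $T$ attaining $\varphi_T(w)$. Then $a_T(w)\le5L$, and*

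$$\rho_{i+1}\ge\exp(-74L)\qquad\text{for all integers }0\le i\le a_T(w).$$

*Proof* Write $a_s=a_s(w)$. By the Cauchy–Schwarz inequality, $a_T\le T/N+4\sqrt T/K=5L$. Each increment of $a_s$ is at most $1/N+4/K\le1/8$. For an integer $1\le j\le a_T$, let

$$B_j=\{s\mid j-3/4\le a_s\le j-1/4\},\qquad b_j=|B_j|.$$

These sets are disjoint nonempty intervals of indices. The increments $a_s-a_{s-1}$ over $s\in B_j$ sum to at least $3/8$, so

$$\frac38\le\frac{b_j}N+4\sqrt{b_j}\,\|w_{B_j}\|.\tag{10}$$

We claim that $\rho_j>0$ implies $n_j\ge b_j/2$. Suppose instead that $\rho_j>0$ and $n_j<b_j/2$. Then

$$8N\rho_{j+1}\le\rho_jb_j/64.\tag{11}$$

More than half of the indices in $B_j$ have a label other than $j$, so one of two cases occurs.

Case (i): at least $b_j/4$ indices of $B_j$ have label greater than $j$. Cap at $j$, and delete all indices after $\max B_j$. By Lemma 2(ii), the sum of the retained terms increases by at least $\rho_jb_j/32$. Every deleted index had a label greater than $j$. By Lemma 2(i) and (11), the original terms of these indices sum to at most $\rho_jb_j/64$. The new schedule is strictly better, which is a contradiction.

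Case (ii): at least $b_j/4$ indices of $B_j$ have label less than $j$. Then $j\ge2$. Delete all indices $s\ge\min B_j$. Each deleted term with label less than $j$ is at most $-\rho_{j-1}/4\le-64\rho_j$. Each deleted term with label $j$ is at most $\rho_j$. Using Lemma 2(i) and (11) for the other labels, the deleted terms sum to at most

$$\Big(-16+\frac12+\frac1{64}\Big)\rho_jb_j<0.$$

The new schedule is again strictly better. This proves the claim.

If $b_j<N/8$, then (10) gives $\|w_{B_j}\|^2\ge1/(256b_j)$. Since $1/y\ge\exp(-y)$ for $y>0$, in this case

$$\frac{8b_j}N\ge\exp\Big(-\frac N{8b_j}\Big)\ge\exp\big(-32N\|w_{B_j}\|^2\big).$$

Thus, whether or not $b_j<N/8$,

$$\min\Big\{1,\frac{b_j}{2N}\Big\}\ge\frac1{16}\exp\big(-32N\|w_{B_j}\|^2\big).$$

The claim and (8) now give, by induction on $j$,

$$\rho_{j+1}\ge2^{-12}\rho_j\exp\big(-32N\|w_{B_j}\|^2\big)>0.$$

The sets $B_j$ are disjoint, $N\|w\|^2\le L$, and $i\le5L$. Therefore $\rho_{i+1}\ge2^{-60L}\exp(-32L)\ge\exp(-74L)$. □

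### 4.2 The test function

Let $P_t=\{p\in\mathbb R^T\mid p\ge0,\ \|p\|\le1,\ p_{\ge t}=0\}$, and define

$$u(z)=\max\Big\{-10,\ \max_{1\le t\le T}\ \max_{p\in P_t}\big[\langle p+e_t,z\rangle-\varphi_{t-1}(p)-\eta t\big]\Big\}.\tag{12}$$

This is the maximum of a compact family of affine *pieces* $\langle g,z\rangle-\beta$, with $g\ge0$, $\|g\|\le\sqrt2$ and $\beta\ge0$. Hence $u$ is convex and $\sqrt2$-Lipschitz, and $u(z)\le\sqrt2\|z\|$. Its minimum $-10$ is attained at $(-10,\dots,-10)$, a point of norm $10KL$.

Let $u_t$ be the function obtained by keeping in (12) only the constant and the pieces with index at most $t$. It depends only on $z_1,\dots,z_t$.

**Lemma 5** *If $\|z_{\ge t}\|\le\eta/3$, then $u(z)=u_t(z)$.*

*Proof* Let $t'>t$ and $p\in P_{t'}$. Then $p_{<t}\in P_t$, and $\varphi_{t'-1}(p)\ge\varphi_{t-1}(p_{<t})$ by (9). At $z$, the piece $(t',p)$ therefore exceeds the piece $(t,p_{<t})$ by at most $(\sqrt2+1)\|z_{\ge t}\|-\eta$, which is negative. □

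**Lemma 6** *If $w\in\partial u(z)$ and $\|w\|\le1/K$, then $\|z_{>T/2}\|\ge K\Delta$.*

*Proof* Write $w=\sum_\alpha\lambda_\alpha g_\alpha$ as a finite convex combination of slopes of pieces $\langle g_\alpha,\cdot\rangle-\beta_\alpha$ that are active at $z$. Then $w\ge0$. Choose $\kappa$ as in Lemma 4.

Every piece satisfies $\beta_\alpha\ge\Phi_\kappa(g_\alpha)$. For nonconstant pieces this follows from Lemma 3, and for the constant piece from $\Phi_\kappa(0)\le8$. If also $a_T(g_\alpha)\le a_T(w)+1$, then

$$\beta_\alpha\ge\Phi_\kappa(g_\alpha)+\exp(-74L).\tag{13}$$

Indeed, this is immediate for the constant piece. For any other piece, the integer $i$ of Lemma 3 is at most $a_T(g_\alpha)-1\le a_T(w)$, so Lemma 4 applies.

The numbers $a_T(g_\alpha)$ are nonnegative and have weighted mean $a_T(w)$. By Markov's inequality, the pieces satisfying (13) have total weight at least $1/(5L+1)\ge\exp(-2L)$. Since $\Phi_\kappa$ is affine and $\exp(-76L)\ge4\Delta$,

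$$u(z)=\langle w,z\rangle-\sum_\alpha\lambda_\alpha\beta_\alpha\le\langle w,z\rangle-\varphi_T(w)-4\Delta.\tag{14}$$

On the other hand, $w_{<t}\in P_t$ for every $t$. By (12) and (9),

$$u(z)\ge z_t+\langle w_{<t},z\rangle-\varphi_T(w)-\Delta.\tag{15}$$

Put $\xi=\|z_{>T/2}\|$. For $t>T/2$, inequalities (14) and (15) give

$$z_t\le\langle w_{\ge t},z\rangle-3\Delta\le\xi/K-3\Delta.$$

If $\xi<K\Delta$, all these $T/2$ coordinates are less than $-2\Delta$. Then $\xi\ge2\Delta\sqrt{T/2}>K\Delta$, a contradiction. □

We hide the coordinates by a random rotation, as in [15], and add a radial term to control distant queries. For an $n\times T$ matrix $V=(v_1,\dots,v_T)$ with orthonormal columns, set

$$Q(x)=\max\{u(V^\top x),\ 2\|x\|-100KL\}.\tag{16}$$

The function $Q$ is convex and 2-Lipschitz, and has a minimizer of norm $10KL$. For $\|x\|\ge200KL$, only the radial term is active. Denote by $h^Q_\omega$ the gradient of the Moreau–Yosida regularization of $Q$ with parameter $\omega$.

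**Lemma 7** *If $0<\omega\le K^2\Delta$ and $\|h^Q_\omega(x)\|\le1/(4K)$, then*

$$\|x\|\le201KL,\qquad\|(V^\top x)_{>T/2}\|\ge\tfrac34K\Delta.$$

*Proof* Put $\zeta=h^Q_\omega(x)$ and $y=x-\omega\zeta$. Then $\zeta\in\partial Q(y)$ and $\|x-y\|\le K\Delta/4$. Wherever the radial term is active, its gradient has norm 2. Hence the first term of (16) is active at $y$, and $\|y\|\le200KL$. This gives the first claim.

We show that some $w\in\partial u(V^\top y)$ has $\|w\|\le1/K$. This is clear if the radial term is inactive at $y$. Otherwise $\|y\|\ge50KL-5\ge40K$, and

$$\zeta=(1-\theta)Vw+2\theta\,y/\|y\|$$

for some $\theta\in[0,1]$ and $w\in\partial u(V^\top y)$. Convexity gives $\langle w,V^\top y\rangle\ge u(V^\top y)-u(0)\ge-10$. Taking the inner product of $\zeta$ with $y$ therefore yields

$$2\theta\le\|\zeta\|+\frac{10}{\|y\|}\le\frac1{2K}.$$

It follows that $(1-\theta)\|w\|\le3/(4K)$, and so $\|w\|\le1/K$. Lemma 6 and $\|x-y\|\le K\Delta/4$ give the second claim. □

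We allow an oracle stronger than a subgradient oracle. At a query $x$, the *ball oracle* reveals the restriction of $Q$ to the closed ball of radius $\eta/6$ about $x$. An algorithm chooses its queries and its output as measurable functions of the previous answers and a random seed.

**Proposition 3** *Let $n\ge T+288\cdot201^2\,T^3/\eta^2$ and $0<\omega\le K^2\Delta$. For every algorithm making at most $T/2$ calls to the ball oracle, there is a matrix $V$ for which its output $\hat x$ satisfies*

$$\mathbb P\big(\|h^Q_\omega(\hat x)\|>1/(4K)\big)\ge7/8.$$

*Proof* We may assume that there are exactly $T/2$ queries $x_1,\dots,x_{T/2}$, and we write $x_{T/2+1}=\hat x$. Fix the seed and choose $V$ uniformly at random. Let $Q_t$ be the function (16) with $u_t$ in place of $u$.

Consider a simulated run in which the $t$th query is answered using $Q_t$. In this run, $x_t$ is a function of $v_1,\dots,v_{t-1}$. Given these vectors, each $v_s$ with $s\ge t$ is uniform on the unit sphere of their orthogonal complement. Hence

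$$\mathbb E\big[\|(V^\top x_t)_{\ge t}\|^2\,\big|\,v_1,\dots,v_{t-1}\big]\le\frac{T\|x_t\|^2}{n-T}.$$

Recall that $(KL)^2=T$. By Markov's inequality and a union bound, with probability at least $7/8$, every $t\le T/2+1$ satisfies

$$\|x_t\|>201KL\quad\text{or}\quad\|(V^\top x_t)_{\ge t}\|\le\eta/6.\tag{17}$$

On this event, $Q=Q_t$ on the ball of radius $\eta/6$ about $x_t$. In the first case of (17) both functions equal the radial term there, and in the second case Lemma 5 applies. By induction, the true run coincides with the simulated run. Then (17) for $t=T/2+1$ and Lemma 7 give $\|h^Q_\omega(\hat x)\|>1/(4K)$. Averaging over the seed and then selecting $V$ completes the proof. □

### 4.3 Nonsmooth problems

An oracle is *local* if its answer at $x$ is the same for any two functions that agree near $x$. For example, it may return $q(x)$ and the subgradient of least norm, or $q(x)$ and the whole set $\partial q(x)$. By translation, we take $x_0=0$.

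**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Let $G/\epsilon\ge512$ and $R/(\chi\epsilon)\ge\exp(83)$, and let $n$ exceed a fixed polynomial in these two ratios. Consider any randomized algorithm making at most*

$$c_0\frac{G^2}{\epsilon^2}\ln^2\frac R{\chi\epsilon}$$

*calls to a local oracle. There is a convex $G$-Lipschitz function on $\mathbb R^n$, with a minimizer of norm at most $R$, on which its output satisfies $\|h_\chi(\hat x)\|>\epsilon$ with probability at least $7/8$.*

*Proof* Let $K$ be the largest even integer not exceeding $G/(8\epsilon)$. Then $K\ge64$ and $K\ge G/(16\epsilon)$. Let $L=\lfloor\ln(R/(\chi\epsilon))/83\rfloor$, and put

$$\gamma=\frac R{10KL},\qquad q(x)=\frac{G\gamma}2Q(x/\gamma),\qquad\omega=\frac{\chi G}{2\gamma}=\frac{5\chi GKL}R.\tag{18}$$

The function $q$ is convex and $G$-Lipschitz, and has a minimizer of norm $R$. A change of variables in (2) gives

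$$h_\chi(x)=\frac G2\,h^Q_\omega(x/\gamma).\tag{19}$$

Moreover,

$$\omega\le80K^2L\,\frac{\chi\epsilon}R\le80K^2L\exp(-83L)\le K^2\Delta.$$

A local oracle for $q$ can be simulated by the ball oracle for $Q$. By Proposition 3 and (19), every algorithm with at most $K^2L^2/2$ calls has, for some $V$,

$$\|h_\chi(\hat x)\|>\frac G{8K}\ge\epsilon$$

with probability at least $7/8$. The number $K^2L^2/2$ has the stated order. The required dimension is $O(T^5\exp(156L))$, which is polynomially bounded in the two ratios. □

Applying Theorem 4 with $2\epsilon$ in place of $\epsilon$ gives a lower bound of the same order for the criterion $\mathbb E\|h_\chi(\hat x)\|\le\epsilon$. Together with Theorem 2, this proves the first complexity statement of Sect. 1. In particular, the lower bound applies to every implementation of the methods in [1–4] that solves (2) using values and subgradients of $q$.

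### 4.4 Smooth problems with noisy gradients

Here we keep $K$ constant and let the oracle give information only rarely. The use of such an oracle follows Arjevani et al. [16].

**Theorem 5** *There is an absolute constant $c_1>0$ with the following property. Let $\sigma/\epsilon\ge512$ and $HR/\epsilon\ge\exp(104)$, and let $n$ exceed a fixed polynomial in $HR/\epsilon$. For every randomized algorithm making at most*

$$c_1\frac{\sigma^2}{\epsilon^2}\ln^2\frac{HR}\epsilon$$

*oracle calls, there are a function on $\mathbb R^n$ and an oracle satisfying Assumption 1 for which $\|\nabla f(\hat x)\|>\epsilon$ with probability at least $3/4$.*

*Proof* Take

$$K=64,\qquad G=512\epsilon,\qquad\chi=1/H,\qquad L=\lfloor\ln(HR/\epsilon)/104\rfloor.$$

Define $q$ and $\omega$ by (18), and let $f=F_\chi$. Then $f$ is convex, has an $H$-Lipschitz gradient, and has a minimizer of norm $R$. Also $\|\nabla f\|\le G$ everywhere. We have

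$$\frac{12\omega}\eta=60\cdot512\cdot64^3\,L^3\exp(78L)\frac\epsilon{HR}\le\exp(104L)\frac\epsilon{HR}\le1.$$

In particular, $\omega\le K^2\Delta$. Since $Q$ is 2-Lipschitz, its proximal point with parameter $\omega$ lies within distance $2\omega\le\eta/6$ of the query. One call to the ball oracle therefore determines $f(x)$ and $\nabla f(x)$.

Set $\pi=G^2/\sigma^2\le1$. At each call, independently, the stochastic oracle returns $(f(x),\nabla f(x))/\pi$ with probability $\pi$, and zero otherwise. The gradient estimate is unbiased and has variance at most $G^2/\pi=\sigma^2$.

Consider an algorithm with at most $T/(16\pi)$ calls. Include the oracle's coin tosses in its seed, and call the ball oracle only after a successful toss. If there are more than $T/2$ successes, stop and output zero. By Markov's inequality, this happens with probability at most $1/8$.

Proposition 3 applies to this simulation. By (19), for some $V$ the original algorithm has $\|\nabla f(\hat x)\|>G/(8K)=\epsilon$ with probability at least $3/4$. Finally,

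$$\frac T{16\pi}=\frac{L^2\sigma^2}{1024\epsilon^2}.\qquad\square$$

**Corollary 6** *Under Assumption 1, for all $\sigma\ge0$ and all $HR/\epsilon$ above an absolute constant, the complexity of achieving $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ is*

$$\Theta\Big(\sqrt{\frac{HR}\epsilon}+\frac{\sigma^2}{\epsilon^2}\ln^2\frac{HR}\epsilon\Big).$$

*Proof* Theorem 1 gives the upper bound. The lower bound $\Omega(\sqrt{HR/\epsilon})$ is known for randomized algorithms, even with exact gradients [7]. If $\sigma\ge1024\epsilon$, Theorem 5 with tolerance $2\epsilon$ gives the second term. If $\sigma<1024\epsilon$, the second term is at most a constant multiple of the first. □

## 5 Discussion

For Lipschitz convex functions in unrestricted dimension, with $G$, $R$ and $\chi$ fixed, the Moreau–Yosida stopping test costs $\Theta(\epsilon^{-2}\ln^2(1/\epsilon))$ subgradients. Reaching accuracy $\epsilon$ in function value costs only $\Theta(\epsilon^{-2})$ [14]. Hence no choice of search direction, line search or inner solver makes the two tasks equally cheap in the worst case. The same squared logarithm governs the noise term in smooth stochastic convex optimization.

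The results concern worst-case order, and no numerical claims are made. The algorithms use the problem parameters, and the absolute constants in the lower bounds are far from practical. The lower bounds need a dimension that is polynomially large in the stated ratios; the smallest dimension in which the second logarithm appears is not determined here. Corollary 6 concerns oracles restricted only by a variance bound, and additional structure in the noise may permit faster methods.
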